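\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bone}{\boldsymbol{1}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof that pairwise interaction multivariate Pareto
models are H\"usler--Reiss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of \citet{L23} states that, in dimension three or more, a pairwise
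interaction model made up of multivariate Pareto distributions contains only
H\"usler--Reiss distributions. This note gives a short proof under the same
hypotheses. The main observation is that a product of three increments of the
sufficient statistics is translation invariant in three independent directions,
and is therefore constant. The log-density is then quadratic on the logarithmic
scale, and the mean of a log-normal variable identifies the distribution.
\end{abstract}

\section{Introduction and main result}

Multivariate Pareto distributions describe the limiting behavior of a
standardized random vector given that one of its components exceeds a high
threshold \citep{RT06}. They are also the setting for the extremal graphical
models of \citet{EH20}. This note is concerned with the absolutely continuous
ones. The coordinate hyperplanes then carry no mass, so we work on
$\cL := (0,\infty)^d \setminus (0,1]^d$.

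\begin{defin}
The law of a random vector $\bY = (Y_1,\dots,Y_d)$ with Lebesgue density $f$ is
called \emph{multivariate Pareto} when
\begin{itemize}
\item[(MP1)] $f$ vanishes outside $\cL$,
\item[(MP2)] $f(r\by) = r^{-(d+1)} f(\by)$ whenever $\by \in \cL$ and
  $r \geq 1$, and
\item[(MP3)] $P(Y_1 > 1) = \dots = P(Y_d > 1)$.
\end{itemize}
\end{defin}

Logarithms and exponentials of vectors are taken entry by entry. We write $\bone$
for a vector of ones, $\be_i$ for the $i$th standard basis vector, and
$\bx_{\setminus d} := (x_1,\dots,x_{d-1})$. The normal density on $\R^{d-1}$ with
mean $m$ and covariance matrix $\Sigma$ is $\phi(\,\cdot\,; m, \Sigma)$. The
vector $\log\bY$ takes its values in $L := \{\bx \in \R^d : \max_i x_i > 0\}$.

\begin{ex}[H\"usler--Reiss distribution]
A multivariate Pareto vector $\bY$ is \emph{H\"usler--Reiss} if, for some
positive definite $\Sigma \in \R^{(d-1)\times(d-1)}$, the density of $\log\bY$ is
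proportional to
\begin{equation} \label{eq:HR}
  e^{-x_d}\, \phi\big( \bx_{\setminus d} - x_d\bone;\,
  -\tfrac12 \diag(\Sigma),\, \Sigma \big), \qquad \bx \in L.
\end{equation}
This is the standard definition of the Pareto model associated with
\citet{HR89}; see \citet[Example~2]{EH20} or \citet[Definition~2.1]{HES22}. The
usual parameter is a variogram matrix $\Gamma$, that is, a symmetric, strictly
conditionally negative definite matrix with zero diagonal. The relation
$\Sigma_{ij} = \frac12(\Gamma_{id} + \Gamma_{jd} - \Gamma_{ij})$ puts these
matrices in bijection with the positive definite matrices $\Sigma$, because
$\bv^\top\Gamma\bv = -2\bv_{\setminus d}^\top \Sigma \bv_{\setminus d}$ whenever
$\bone^\top\bv = 0$. \citet{L23} describes the same family through the precision
matrix of \citet[Proposition~3.4]{HES22}.\footnote{There is a slip of
normalization in Example~1 of the June 2023 version of \citet{L23}. The entries
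of the vector $\mu_{\rm HR}(\Theta)$ printed there sum to $d+2$, whereas (MP2)
requires $d+1$, the value used in Section~2.2.3 of that paper.}
\end{ex}

The exponent in \eqref{eq:HR} is quadratic, so the variables interact only in
pairs, and each pair is governed by a single coefficient. \citet{L23} formalizes
this structure as follows.

\begin{defin} \label{defin:PI}
A family of densities $\{f_{\mu,\Theta} : (\mu,\Theta) \in \Omega\}$ on $\cL$,
where $\mu \in (\R^q)^d$ and $\Theta$ is a symmetric $d \times d$ matrix, is a
\emph{pairwise interaction model} when
\begin{itemize}
\item[(PI1)] there are measurable $S_i : (0,\infty) \to \R^q$ and measurable,
  non-constant $T_i : (0,\infty) \to \R$, shared by the whole family, such that
  \[
    f_{\mu,\Theta}(\by) \propto \exp\Big\{ -\sum_{i=1}^d \mu_i^\top S_i(y_i)
    - \sum_{i,j=1}^d \Theta_{ij} T_i(y_i) T_j(y_j) \Big\}, \qquad \by \in \cL;
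  \]
\item[(PI2)] no off-diagonal entry $\Theta_{ij}$ vanishes on all of $\Omega$.
\end{itemize}
\end{defin}

\begin{rem}
As in the proof of \citet{L23}, the common support is $\cL$, and (MP2) is imposed
on the densities displayed in (PI1). No continuity of $S_i$ or $T_i$ is assumed.
The set $\Omega$ is subject only to (PI2), and different pairs $(i,j)$ may need
different members of the family to witness that condition.
\end{rem}

H\"usler--Reiss distributions owe much of their popularity to this structure.
Their exponential family property is studied by \citet{HD19}, and the zeros of
their interaction matrix encode an extremal graphical model \citep{EH20,HES22}.
The following result says that no other multivariate Pareto family has this
structure.

\begin{thm}[\citealp{L23}] \label{thm}
Let $d \geq 3$. If all the members of a pairwise interaction model are
multivariate Pareto, then all of them are H\"usler--Reiss.
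\end{thm}

The original proof, which is the only one we know of, has two stages. In the
first, an auxiliary functional equation is solved to show that rescaling the
argument of $T_i$ multiplies its increments by a factor $\delta_i$. These factors
are then determined from the relations $\delta_i\delta_j = 1$, where the solution
$\delta_i = -1$ also has to be excluded. In the second stage, the probabilities
$P(Y_k > 1)$ are evaluated by completing a different square for each $k$. They are
compared by means of a determinant identity of \citet{REZ23}, and the resulting
linear system is resolved using the invertibility of $\Gamma$ and a result of
\citet{LO23}.

The proof below uses no multipliers, determinant identity or linear system. Beyond
calculus and elementary linear algebra, its only input is the classical fact that
measurable additive functions are linear. Theorem~\ref{thm} follows at once from
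the next two lemmas, which are proved in Section~\ref{sec:proofs}. In both, the
density of $\log\bY$ on $L$ is written as $e^{-H}$.

\begin{lemm} \label{lemm:quad}
Under the hypotheses of Theorem~\ref{thm}, the function $H$ of each member of the
model is a polynomial of degree at most two.
\end{lemm}

\begin{lemm} \label{lemm:HR}
A multivariate Pareto distribution for which $H$ is a polynomial of degree at most
two is H\"usler--Reiss.
\end{lemm}

\begin{rem}
The division into two stages, the use of mixed differences and of Cauchy's
equation, and the substance of Section~\ref{sec:marginal} come from \citet{L23}.
The new step in Lemma~\ref{lemm:quad} is the triple product in
Section~\ref{sec:triple}. The proof of Lemma~\ref{lemm:HR} applies a standard idea,
which is to describe $\bY$ by its ratios to one fixed component and to use the
fact that these ratios have mean one given that this component exceeds the
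threshold; see \citet{EMKS15} and \citet[Example~3]{EH20}. The identity that is
needed is derived in \eqref{eq:margin}.
\end{rem}

\section{Proofs} \label{sec:proofs}

Since $H(\bx) = -\log f(e^{\bx}) - \bone^\top\bx$, property (MP2) reads
\begin{equation} \label{eq:shift}
  H(\bx + t\bone) = H(\bx) + t, \qquad \bx \in L,\ t \geq 0.
\end{equation}

\subsection{Proof of Lemma~\ref{lemm:quad}}

Put $u_i := T_i \circ \exp$. By (PI1),
\begin{equation} \label{eq:H}
  H(\bx) = \sum_{i=1}^d a_i(x_i) + 2\sum_{i<j} \Theta_{ij}\, u_i(x_i)\, u_j(x_j),
  \qquad \bx \in L,
\end{equation}
where the measurable functions $a_i$ collect all the terms that involve at most
one coordinate. The $a_i$ and $\Theta$ depend on the member of the model, but the
$u_i$ do not. We shall use the following fact twice.
\begin{itemize}
\item[(C)] If $u : \R \to \R$ is measurable and $s \mapsto u(s+h) - u(s)$ is
  constant for each $h > 0$, then $u$ is affine.
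\end{itemize}
Indeed, the increments are then constant for $h \leq 0$ as well, so $u - u(0)$ is
additive, and a measurable additive function on $\R$ is linear
\citep[Theorem~1.1.8]{BGT87}.

\subsubsection{The functions $u_i$ are affine} \label{sec:triple}

Take any $h_1,\dots,h_d > 0$ and set $D_i(s) := u_i(s + h_i) - u_i(s)$. Increasing
a coordinate keeps a point in $L$, so for $i \neq j$ and $\bx \in L$,
equation \eqref{eq:H} gives
\[
  H(\bx + h_i\be_i + h_j\be_j) - H(\bx + h_i\be_i) - H(\bx + h_j\be_j) + H(\bx)
  = 2\Theta_{ij} D_i(x_i) D_j(x_j).
\]
By \eqref{eq:shift}, the left-hand side is unchanged when $\bx$ is replaced by
$\bx + t\bone$ with $t \geq 0$. By (PI2) some member of the model has
$\Theta_{ij} \neq 0$, whence
\begin{equation} \label{eq:pair}
  D_i(x_i + t)\, D_j(x_j + t) = D_i(x_i)\, D_j(x_j).
\end{equation}
This holds for all real $x_i$ and $x_j$, since a third coordinate of $\bx$ can be
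taken positive. It extends to $t < 0$ by starting from $(x_i + t, x_j + t)$ and
shifting by $-t$.

By \eqref{eq:pair}, the function
\[
  (x_1, x_2, x_3) \longmapsto D_1(x_1)\, D_2(x_2)\, D_3(x_3)
\]
is invariant under all translations in the directions $(1,1,0)$, $(1,0,1)$ and
$(0,1,1)$. These vectors span $\R^3$, so the function is constant. As $u_2$ and
$u_3$ are not constant, we can choose $h_2, h_3, x_2, x_3$ with
$D_2(x_2) D_3(x_3) \neq 0$. Hence $D_1$ is constant for every $h_1 > 0$, and $u_1$
is affine by (C). After relabeling, the same argument applies to each $u_i$.

\subsubsection{The function $H$ is quadratic} \label{sec:marginal}

Fix any member of the model. Since the $u_i$ are affine and
$2x_ix_j = x_i^2 + x_j^2 - (x_i - x_j)^2$, equation \eqref{eq:H} takes the form
\[
  H(\bx) = \sum_{i=1}^d b_i(x_i) + \sum_{i<j} c_{ij} (x_i - x_j)^2
\]
with measurable functions $b_i$ and constants $c_{ij}$. The second sum is
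unaffected by a shift along $\bone$, so \eqref{eq:shift} becomes
$\sum_i \{b_i(x_i + t) - b_i(x_i)\} = t$. Letting $x_i$ range over $\R$ while the
other coordinates equal $1$ shows that $b_i(x_i + t) - b_i(x_i)$ does not depend on
$x_i$. By (C) each $b_i$ is affine, so $H$ is a polynomial of degree at most two.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lemm:HR}}

Equation \eqref{eq:shift} is now an identity between polynomials on a set with
non-empty interior, so it holds for all $\bx \in \R^d$ and $t \in \R$. Put
$w_k := x_k - x_d$ for $1 \leq k \leq d$, so that $w_d = 0$, and let
$\bw := (w_1,\dots,w_{d-1})$. Taking $t = -x_d$ gives
\begin{equation} \label{eq:split}
  e^{-H(\bx)} = e^{-x_d}\, p(\bw), \qquad \text{where } p(\bw) := e^{-H(\bw, 0)}.
\end{equation}
The map $\bx \mapsto (\bw, x_d)$ has unit Jacobian, and the half-space
$\{x_k > 0\} = \{x_d > -w_k\}$ lies in $L$. Therefore, for $1 \leq k \leq d$,
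\begin{equation} \label{eq:margin}
  P(Y_k > 1) = \int_{\R^{d-1}} p(\bw) \int_{-w_k}^\infty e^{-x_d}\, dx_d\, d\bw
  = \int_{\R^{d-1}} e^{w_k} p(\bw)\, d\bw.
\end{equation}

For $k = d$, this says that $p$ has the finite integral $c := P(Y_d > 1) > 0$. An
integrable exponential of a polynomial of degree at most two is a multiple of a
non-degenerate normal density: diagonalize the quadratic part, and note that
$\int_\R e^{-\lambda s^2 - \beta s}\, ds$ is finite only if $\lambda > 0$. Thus
$p = c\,\phi(\,\cdot\,; m, \Sigma)$ for some $m$ and some positive definite
$\Sigma$.

For $k < d$, the last integral in \eqref{eq:margin} is $c$ times a log-normal mean,
namely $c \exp(m_k + \Sigma_{kk}/2)$. By (MP3) it equals $c$. Hence
$m = -\frac12\diag(\Sigma)$, and \eqref{eq:split} is proportional to \eqref{eq:HR}.
This proves Lemma~\ref{lemm:HR}, and with it Theorem~\ref{thm}.
\hfill$\square$

\begin{rem}
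Let $G$ be the graph in which distinct $i$ and $j$ are adjacent when
$\Theta_{ij} \neq 0$ for some member of the model, so that (PI2) says that $G$ is
complete. \citet{L23} notes that it is enough for each edge of $G$ to lie on an odd
cycle. The proof above covers this case too, and needs only an odd cycle in each
connected component that has an edge. In such a component, the alternating sum of
the vectors $\be_i + \be_j$ around the odd cycle is twice a basis vector, and the
other basis vectors of the component are reached along edges through
$\be_j = (\be_i + \be_j) - \be_i$. By \eqref{eq:pair}, the product of the
$D_i(x_i)$ over the component is therefore constant, and it replaces the triple
product. Isolated vertices do not enter the second sum in \eqref{eq:H}.

Connectedness of $G$ alone is not enough. The density
\[
  f(\by) \propto y_d^{-(d+1)} \exp\{ -(y_1 + \dots + y_{d-1})/y_d \},
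  \qquad \by \in \cL,
\]
has the form (PI1) with $G$ a star. It satisfies \eqref{eq:split} with $p$
proportional to the joint density of the logarithms of $d-1$ independent standard
exponential variables. By \eqref{eq:margin} it is multivariate Pareto, but it is
not H\"usler--Reiss.
\end{rem}

\end{document}
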